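# A Sharp Ensemble-Size Threshold for Polynomial-Time Sufficient Dimension Reduction with Generic Smooth Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belted and ensembled network regresses $m$ transformations of a response on $d$ unknown linear combinations of $p$ predictors. For fixed $d$ and $m$, generic smooth links, and bounded predictors of arbitrary distribution, we show that this regression can be learned in polynomial time exactly when $m\ge d$. The negative half assumes that learning parity with noise is hard.

When $m\ge d$, a stack of belted networks, trained by one pass of stochastic gradient descent, attains the dimension-free minimax squared error $n^{-1/2}$ for a dense open set of links. These links may be unknown, nonmonotone, many-to-one and singular. When $m<d$, a residual set of links admits no polynomial-time estimator with a polynomial rate, even if the link is known. When $m\ge d+1$, the central subspace can generically be estimated in polynomial time at nearly the root-$n$ rate. This needs a bounded density for the indices and nondegenerate conditional variances, but no linearity condition. The main tool is the Malgrange preparation theorem.

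## 1 Introduction

Let $X\in\mathbb R^p$ be a predictor and $Y$ a response. Linear sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $B$ such that $Y$ and $X$ are independent given $B^{\mathsf T}X$ (Li, 1991). The ensemble approach of Zhu and Zeng (2006) and Yin and Li (2011) chooses a vector of transformations $Z=g(Y)\in\mathbb R^m$ and studies the regression

$$
s(X):=E(Z\mid X)=h(B^{\mathsf T}X). \tag{1}
$$

We call $h:\mathbb R^d\to\mathbb R^m$ the *link*. The belted and ensembled neural network (BENN) of Tang and Li (2024) fits (1), and its nonlinear counterpart, with a network that has one narrow layer, the belt.

Fast computation is a principal motivation for BENN. Its theory, however, concerns the global minimizer of a nonconvex objective, and does not say whether a comparably accurate fit can be computed. The same difficulty runs through SDR. Sliced inverse regression is cheap but needs the linearity condition on $X$. Methods that avoid this condition rely on $p$-dimensional smoothing or on nonconvex problems (Xia et al., 2002; Li and Dong, 2009; Ma and Zhu, 2012). Further statistical theory for belted networks is given by Xu and Yu (2025) and Tan et al. (2026).

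Ensembles were introduced so that no direction of the central subspace would be missed. We show that they also decide whether (1) can be fitted efficiently. For fixed $d$ and $m$, generic smooth links, and arbitrary distributions of $X$ on the unit ball, there are three regimes.

1. **If $m<d$, prediction is intractable.** Assuming that noisy parities are hard to learn, no polynomial-time estimator has a polynomial rate. Without that assumption, statistical query methods have at best a logarithmic rate on every $C^r$ ball of links.
2. **If $m\ge d$, prediction is tractable at the minimax rate.** A network with no tuning parameters has squared error $O(n^{-1/2})$, uniformly in $p$ for bounded $B$. It is trained in $O(n^{3/2}(p+m))$ operations, without matrix inversion.
3. **If $m\ge d+1$, the subspace is also recoverable.** Suppose $B^{\mathsf T}X$ has a bounded density and the other directions of $X$ have conditional variances bounded below. Then the rate $n^{-1/2+\epsilon}$ is attained in polynomial time, with a constant polynomial in $p$. For $m=d$ this fails on an open set of links.

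In particular, under the same hardness assumption, a generic $d$-index model for a categorical response is tractable if and only if the response has more than $d$ categories.

Sharp computational results for multi-index models are known for Gaussian and spherical predictors (Damian et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026), and algorithms are known for log-concave predictors (Diakonikolas et al., 2026). For arbitrary predictors, the polynomial guarantees known to us rest on monotonicity of the link (Kalai and Sastry, 2009; Kakade et al., 2011; Agarwal et al., 2014), on geometrically fast polynomial approximation (Shalev-Shwartz et al., 2011), or on a combination of the two (Goel and Klivans, 2019). We use neither. Our condition is that the fibres of $h$ be finite, counted with multiplicity.

Section 2 develops this condition at the population level, and Section 3 discusses special cases and precursors. Section 4 gives the estimator, Section 5 establishes its rate and the threshold, and Section 6 treats the central subspace. The proofs are in the Supplementary Material at the end.

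## 2 Dimension reduction via finite links

### 2.1 The model and the criterion

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B^d$ for the closed unit ball of $\mathbb R^d$. Fix a compact convex set $D\subseteq\mathbb B^m$ with nonempty interior. A *link* is a $C^\infty$ map from $\mathbb B^d$ into the interior of $D$. The balls

$$
\mathcal H(h_0,r,\delta)=\{\text{links } h:\ \|h-h_0\|_{C^r}<\delta\},\qquad r=1,2,\dots,\quad \delta>0,
$$

form a base for the $C^\infty$ topology. A set of links is *residual* if it contains a countable intersection of dense open sets. A property is *generic* if it holds on a residual set.

For $\Lambda\ge1$, let $\mathcal P_p(h,\Lambda)$ be the set of all distributions of $(X,Z)$ on $\mathbb B^p\times D$ that satisfy (1) for some $B$ with $\|B\|\le\Lambda$ and $U:=B^{\mathsf T}X\in\mathbb B^d$ almost surely. Nothing else is assumed about the predictor or the noise. An estimator $\hat s$ uses $n$ independent copies of $(X,Z)$, and its risk is

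$$
\mathcal L=E\int|\hat s(x)-s(x)|^2\,dP_X(x).
$$

This is the criterion of Tang and Li (2024) for a finite ensemble.

### 2.2 Finite links

Let $\mathcal E_a$ be the ring of germs of smooth functions at a point $a$, and $\mathfrak m_a$ the ideal of germs that vanish at $a$. For a smooth map $h$, let $I_a$ be the ideal generated by $h_1-h_1(a),\dots,h_m-h_m(a)$. At a boundary point we use any smooth extension of $h$.

**Definition 1.** The map $h$ is *finite at* $a$ if $\mathfrak m_a^\mu\subseteq I_a$ for some integer $\mu$. A link is *finite* if it is finite at every point of $\mathbb B^d$.

This says that $a$ solves $h(u)=h(a)$ with finite multiplicity. It holds with $\mu=1$ when $Dh(a)$ has rank $d$. It also holds at folds $(u_1^2,u_2)$ and cusps $(u_1^3+u_1u_2,u_2)$, and it is unaffected by smooth changes of coordinates. The next fact is classical (Tougeron, 1972). We include a short proof.

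**Proposition 1.** *The finite links form an open set, which is dense if $m\ge d$.*

### 2.3 Correctors

Approximating a smooth link more accurately by polynomials requires higher degrees, and the cost of fitting a polynomial in $X$ grows exponentially with its degree. We therefore ask a polynomial of *fixed* degree to do less: it need only improve a current guess $t$ of $h(u)$.

**Definition 2.** An *$\eta$-corrector* for $h$ is a map

$$
G(u,t)=\sum_{|\alpha|\le k}u^\alpha\rho_\alpha(t),\qquad \rho_\alpha\in C_c^\infty(\mathbb R^m,\mathbb R^m),
$$

such that

$$
|G(u,t)-h(u)|\le\eta\,|t-h(u)|\qquad\text{for all }u\in\mathbb B^d,\ t\in\mathbb B^m. \tag{2}
$$

It has *order* $k$ if, in addition, every $\rho_\alpha$ is supported in $2\mathbb B^m$ and has $C^m$ norm at most $k$.

Note that (2) forces the exact identity $G(u,h(u))=h(u)$, including at singular points and on every branch of $h^{-1}$.

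**Theorem 1.** *Let $h_0$ be a finite link and $\eta>0$. There are $r$, $\delta$ and $k$ such that every $h\in\mathcal H(h_0,r,\delta)$ has an $\eta$-corrector of order $k$.*

The idea is that a polynomial can match $h$ to high order on a finite fibre. As $t$ varies, the points of the fibre merge, split and disappear. The preparation theorem lets the polynomial follow them, with bounded degree and with coefficients smooth in $t$.

## 3 Special cases and precursors

### 3.1 Important special cases

*Categorical responses.* If $Y$ has $m+1$ categories, let $Z$ consist of the indicators of $m$ of them, and let $D$ be the corresponding simplex. The link is then the vector of class probabilities. Our lower bounds persist for such responses, because any $Z\in D$ can be rounded at random to a vertex without changing its conditional mean.

*Heteroscedastic regression.* Let $d=2$ and $Y=f_1(U)+f_2(U)\varepsilon$, where $f_2>0$ and $\varepsilon$ is bounded, standardized and independent of $X$. Up to scaling, the ensemble $\{y,y^2\}$ has link $(f_1,f_1^2+f_2^2)$. It has the same ideals $I_a$ as $(f_1,f_2)$, so it is finite for generic $(f_1,f_2)$.

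*Regular models.* Suppose the conditional density $\pi(\cdot\mid u)$ of $Y$ is a smooth $L_1$-valued function of $u$, with linearly independent partial derivatives at every $u$. Each derivative in a nonzero direction is then a nonzero multiple of a difference of two distinct densities. A bounded ensemble that characterizes distributions cannot annihilate it. Hence, near each $u$, some $d$ members of the ensemble give a Jacobian of rank $d$. By compactness, finitely many members give a finite link. No genericity is needed here.

*Nonlinear reductions.* Suppose the sufficient predictor is $B^{\mathsf T}\Psi(X)$ for a known dictionary $\Psi$ with $|\Psi|\le1$. Our results then apply with $\Psi(X)$ in place of $X$, and the rate $n^{-1/2}$ does not depend on the size of the dictionary.

### 3.2 Relation with calibrated least squares and boosting

Feeding fitted values back into a regression is an established idea. Agarwal et al. (2014) analyze it for links that are gradients of strongly convex functions. Globus-Harris et al. (2023) regress on the level sets of the current fit, and prove convergence to the regression function under a weak learning hypothesis.

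Our estimator belongs to this family, and (2) is a pointwise, vector-valued relative of that hypothesis. What is new is that (2) holds for every finite link, hence generically once $m\ge d$, and that this boundary is also the limit of efficient estimation.

## 4 Implementation via stacked belts

The network is a stack of blocks. Each block receives $x$ together with the $m$ outputs of the previous block, which form its belt. Its hidden units are random Fourier features (Rahimi and Recht, 2007):

$$
\varphi_\omega(x,t)=\cos(w^{\mathsf T}\tilde x+v^{\mathsf T}t+\beta),\qquad \tilde x=\bigl(x,\sqrt{1-|x|^2}\bigr).
$$

The three parts of $\omega=(w,v,\beta)$ are independent. Here $w\sim N(0,I_{p+1})$, the $m$ coordinates of $v$ are independent standard Cauchy variables, and $\beta$ is uniform on $[0,2\pi]$. Let $\Pi$ be the projection onto $\mathbb B^m$.

**Algorithm 1.** Set $\hat s_0=0$ and $J=\lfloor\log_2(n+2)\rfloor-1$. For $j=1,\dots,J$:

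1. Put $W_j=\lceil2^{j/2}\rceil$, draw new independent $\omega_1,\dots,\omega_{W_j}$, and set
$$\Phi(x)=W_j^{-1/2}\bigl(\varphi_{\omega_l}(x,\hat s_{j-1}(x))\bigr)_{l\le W_j}.$$
2. Start from $A_0=0\in\mathbb R^{m\times W_j}$. With $\gamma_j=2^{-j/2-1}$ and $2^j$ unused observations, compute
$$A_i=A_{i-1}-\gamma_j\{A_{i-1}\Phi(X_i)-Z_i\}\Phi(X_i)^{\mathsf T}.$$
3. Let $\bar A$ be the average of $A_0,\dots,A_{2^j-1}$, and set $\hat s_j=\Pi(\bar A\Phi)$.

Return $\hat s=\hat s_J$.

The algorithm does not use $d$, $h$ or $\Lambda$. It has $O(\sqrt n)$ hidden units in total, so training takes $O(n^{3/2}(p+m))$ operations. Polynomially many binary digits suffice. Indeed, outside an event of probability $O(n^{-1})$, all quantities are bounded by a polynomial in $np$, and each operation after forming $\tilde x$ magnifies errors by at most such a factor.

We also use a *least squares version*, with parameters $k\in\mathbb N$ and $\epsilon\in(0,1)$. It has $J=\lceil\log_2n\rceil$ blocks, each with $\lfloor n/J\rfloor$ unused observations. Block $j$ regresses $Z$ on the polynomials of degree at most $k$ in $X$ and at most $\lceil n^{\epsilon/(2m)}\rceil$ in $\hat s_{j-1}(X)$. It then truncates each coordinate to $[-1,1]$ and applies $\Pi$.

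## 5 Convergence rate and the threshold

### 5.1 Convergence rate

**Theorem 2.** *Let $h_0$ be a finite link and $n\ge2$.*

*(a) There are $r,\delta,k,C$, depending only on $h_0$, such that Algorithm 1 satisfies*
$$\mathcal L\le C\Lambda^{2k}n^{-1/2}$$
*for all $p$, all $\Lambda\ge1$, all $h\in\mathcal H(h_0,r,\delta)$ and all distributions in $\mathcal P_p(h,\Lambda)$.*

*(b) There is $c>0$ such that, whenever $p>\lceil\sqrt n\rceil$, every estimator has $\sup_{\mathcal P_p(h_0,1)}\mathcal L\ge cn^{-1/2}$.*

*(c) There is $k_0$ such that, for $k\ge k_0$, the least squares version satisfies $\mathcal L\le Cp^kn^{-1+\epsilon}$ on $\mathcal P_p(h_0,\Lambda)$. Here $C$ depends only on $h_0$, $k$ and $\epsilon$.*

Each block solves a convex problem, and the corrector is one of the candidates it competes with. So each block halves the inherited error, up to a stochastic term. The corrector itself is never computed.

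### 5.2 Ensembles that are too small

To make the negative result strong, we define tractability generously.

**Definition 3.** A set $\mathcal H$ of links is *tractable* if, for some $C$ and all $n$ and $p$, there is an estimator with the following two properties.

1. It satisfies $\mathcal L\le Cp^Cn^{-1/C}$ on $\mathcal P_p(h,1)$ for every $h\in\mathcal H$.
2. The value $\hat s(x)$ is computed from binary digits of $x$ and of the sample by a randomized Boolean circuit of size at most $C(np)^C$.

The circuits may depend on $\mathcal H$ in any way. When $\mathcal H=\{h\}$, the link is therefore known.

For $\theta\in\{0,1\}^N$, put $\chi_\theta(\xi)=(-1)^{\theta^{\mathsf T}\xi}$. A *noisy parity example* is a pair $(\xi,\zeta)$, with $\xi$ uniform on $\{0,1\}^N$, $\zeta\in\{-1,1\}$ and $E(\zeta\mid\xi)=\chi_\theta(\xi)/2$. Let $\mathrm{size}(N)$ be the least size of a randomized circuit that, for every $\theta$, takes independent examples and a fresh uniform $\xi$ and returns $\chi_\theta(\xi)$ with probability at least $0.9$.

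**Assumption 1.** $\log\mathrm{size}(N)/\log N\to\infty$ as $N\to\infty$.

This follows from the usual assumption that polynomial-size circuits cannot recover $\theta$, since repeated predictions at pairs of points differing in one bit reveal $\theta$. The best algorithm known to us takes time $2^{O(N/\log N)}$ (Blum et al., 2003).

We also consider statistical query estimators (Kearns, 1998). Such an estimator has *budget* $n$ if it asks for at most $n$ expectations of $[-1,1]$-valued functions of $(X,Z)$ and must tolerate an error of $1/n$ in each answer.

**Theorem 3.** *Suppose $m<d$, and let $\mathcal H=\mathcal H(h_0,r,\delta)$ be any ball. Take $\Lambda=1$.*

*(a) Under Assumption 1, $\mathcal H$ is not tractable. Moreover, $\{h\}$ is not tractable for a residual set of links $h$.*

*(b) Every statistical query estimator with budget $n\ge2$ has worst-case risk at least $c(\log n)^{-2r}$ over $\mathcal H$, in some dimension $p\le C(\log n)^C$.*

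*(c) If $r\ge d+2$, least squares over $h\in\mathcal H$ and $\|B\|\le1$ has risk at most $Cn^{-1/2}$ for all $p$.*

*The positive constants $c$ and $C$ depend only on the ball.*

Part (c) shows that the obstruction is purely computational. It arises because, when $m<d$, some fibre of $h_0$ contains a curve. A small perturbation makes this curve polynomial, and a second one hides a parity along it. Periodic ridge functions are a standard source of hardness (see, for example, Shamir, 2018). The point here is that one can be planted near *every* link.

### 5.3 The threshold

Proposition 1 and Theorems 2 and 3 together give the main conclusion.

**Corollary 1.** *Under Assumption 1, the following are equivalent:*

1. *$m\ge d$;*
2. *$\{h\}$ is tractable for generic $h$;*
3. *some nonempty open set of links is tractable;*
4. *every link in a dense open set has a neighbourhood on which Algorithm 1 has risk $O(n^{-1/2})$, uniformly in $p$ and over $\mathcal P_p(h,1)$.*

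The scope of this result should be kept in mind. The constants $r$, $k$ and $C$ depend on the link, and we do not bound them. Genericity is meant in the sense of Baire, and special links, such as polynomials, are tractable for every $m$. The lower bounds use worst-case discrete predictors. Finally, the upper bounds concern the stacked network, and not end-to-end training of the original BENN.

## 6 Estimation of the central subspace

Let $\mathcal S$ be the column space of $B$, with $d<p$ known, and let $P_{\mathcal S}$ be the projection onto it.

**Assumption 2.** The singular values of $B$ are at least $1$, and $U$ has a Lebesgue density bounded by $C_U$. For some $\lambda>0$ and every unit vector $b\perp\mathcal S$, we have $\mathrm{var}(b^{\mathsf T}X\mid U)\ge\lambda$ almost surely.

We perform inverse regression of $X$ on $\hat s(X)$ within slices, and keep the directions of *smallest* residual variance. Lanteri et al. (2022) use smallest-variance directions in slices of the response for single-index models. Since our link need not be injective, the method must also find a slice on which it is.

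Let $t_1,\dots,t_L$ be a $\varrho$-net of $\mathbb B^m$. Let $w_l:\mathbb R^m\to[0,1]$ be a fixed smooth function that equals $1$ within distance $\varrho$ of $t_l$ and $0$ beyond distance $2\varrho$. Let $\mathcal K$ be the reproducing kernel Hilbert space of $\kappa(t,t')=(1+|t-t'|)e^{-|t-t'|}$. Write $E_n$ for the average over $n$ further copies of $X$, independent of $\hat s$. For $\tau>0$, define

$$
b^{\mathsf T}\Sigma_lb=\min_{\phi\in\mathcal K}\Bigl[E_n\{w_l(\hat s)\,b^{\mathsf T}X-\phi(\hat s)\}^2+\tau\|\phi\|_{\mathcal K}^2\Bigr]. \tag{3}
$$

Explicitly, $\Sigma_l=\tau\mathbb X_l^{\mathsf T}(\mathbb K+n\tau I)^{-1}\mathbb X_l$, where $\mathbb K$ is the Gram matrix of the $\hat s(X_i)$ and $\mathbb X_l$ has rows $w_l(\hat s(X_i))X_i^{\mathsf T}$.

Let $\sigma_l$ be the $d$th smallest eigenvalue of $\Sigma_l$, and choose $\hat l$ to minimize $(\sigma_l+\tau)/E_nw_l(\hat s)^2$. The estimator $\hat{\mathcal S}$ is spanned by eigenvectors of $\Sigma_{\hat l}$ for its $d$ smallest eigenvalues.

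**Theorem 4.** *(a) Let $m\ge d+1$ and fix $C_U$. For every $h$ in a dense open set of finite links, there is $\varrho_0>0$ with the following property. Suppose Assumption 2 holds, $\varrho\le\varrho_0$, $n\ge2$ and $\tau\ge\max(\mathcal L,\ n^{-1}\log n)$. Then, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|^2\le C\tau/\lambda,
$$

*where $C$ depends only on $h$, $C_U$, $\delta$ and the functions $w_l$. If also $Y$ and $X$ are independent given $U$, and the central subspace exists, then it equals $\mathcal S$.*

*(b) Let $m=d$. For every link in a nonempty open set, some distribution of $(X,Z)$ satisfies (1) and Assumption 2 for two mutually orthogonal subspaces $\mathcal S$.*

With Algorithm 1, part (a) gives the rate $\Lambda^k\lambda^{-1/2}n^{-1/4}$, with no further dependence on $p$. With the least squares version, it gives $p^{k/2}\lambda^{-1/2}n^{-1/2+\epsilon/2}$. Both procedures run in polynomial time and need no initial estimate of $B$.

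## Supplementary Material

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### S1 Proof of Proposition 1

Put $c_\mu(h,a)=\dim\mathcal E_a/(I_a+\mathfrak m_a^{\mu+1})$. We first show that $h$ is finite at $a$ if and only if $c_\mu(h,a)\le\mu$ for some $\mu$. If $h$ is finite at $a$, then $c_\mu$ is bounded in $\mu$, so the inequality holds for large $\mu$. Conversely, if $c_\mu\le\mu$, one of the $\mu+1$ inclusions

$$
\mathcal E_a\supseteq I_a+\mathfrak m_a\supseteq\dots\supseteq I_a+\mathfrak m_a^{\mu+1}
$$

is an equality. Then $\mathfrak m_a^j\subseteq I_a+\mathfrak m_a^{j+1}$ for some $j$, and Nakayama's lemma gives $\mathfrak m_a^j\subseteq I_a$.

The number $c_\mu(h,a)$ is the corank of a matrix formed from the Taylor coefficients of $h$ at $a$ of order at most $\mu$. So finiteness does not depend on the extension of $h$, and it is an open condition on the pair $(h,a)$. By compactness of $\mathbb B^d$, the finite links form an open set.

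Now let $m\ge d$. Polynomial links are dense. For a polynomial link $q$, an integer $N>\max(\deg q,0)$ and a small $\epsilon>0$, put

$$
h=q+\epsilon(u_1^N,\dots,u_d^N,0,\dots,0).
$$

Modulo $I_a$, each $u_i^N$ equals a polynomial of lower degree. By induction on the degree, every polynomial is congruent to a combination of the $N^d$ monomials whose exponents are all below $N$. Thus $c_\mu(h,a)\le N^d$ for all $\mu$ and $a$, and $h$ is finite. ∎

### S2 Proof of Theorem 1

We use the preparation theorem in the following form (Malgrange, 1966; Golubitsky and Guillemin, 1973, Chapter IV).

> Let $h$ be a smooth germ at $a$ with $h(a)=t_0$ and $\dim\mathcal E_a/I_a<\infty$. Then $\mathcal E_a$ is a finitely generated $\mathcal E_{t_0}$-module under the action $c\cdot f=(c\circ h)f$.

**Lemma 1.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $T\subset\mathbb R^m$ be compact. Let $h$ be smooth near $K$ and finite at every point of $K$. For each $\eta>0$ there is a map $G(u,t)$, polynomial in $u$ with $C_c^\infty$ coefficients in $t$, that satisfies the inequality in (2) on $K\times T$.*

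*Proof.* For fixed $(u,t)$, the inequality is preserved under convex combinations of values of $G$. By a partition of unity in $t$, it therefore suffices to construct $G$ for $t$ near a given $t_0\in T$.

Let $F=\{a\in K:h(a)=t_0\}$. If $F$ is empty, take $G$ to be a sufficiently close uniform polynomial approximation of $h$. From now on, assume that $F$ is nonempty.

*Step 1: a polynomial that works at $t_0$.* At $a\in F$, each $(u_i-a_i)^\mu$ belongs to $I_a$ for some $\mu$. Hence $|u-a|^\mu\le C|h(u)-t_0|$ near $a$. So the points of $F$ are isolated, $F$ is finite, and one $\mu$ serves for all of them. By compactness,

$$
|h(u)-t_0|\ge c\,\mathrm{dist}(u,F)^\mu,\qquad u\in K.
$$

Approximate $h$ by a polynomial map in $C^{2\mu}(K)$, and correct its jets on $F$ with a fixed linear Hermite interpolation operator. This gives polynomial maps $q$, arbitrarily close to $h$ in $C^{2\mu}(K)$, such that all derivatives of $h-q$ of order below $2\mu$ vanish on $F$. Taylor's formula along segments of $K$ gives $|h(u)-q(u)|\le C\|h-q\|_{C^\mu}\,\mathrm{dist}(u,F)^\mu$. We may therefore fix $q$ with

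$$
|h(u)-q(u)|\le\tfrac\eta2|h(u)-t_0|,\qquad u\in K. \tag{4}
$$

*Step 2: expressing the remainder through $h$.* By the preparation theorem, $\mathcal E_F=\bigoplus_{a\in F}\mathcal E_a$ is a finitely generated module over the local ring $\mathcal E_{t_0}$. Its quotient by $\mathfrak m_{t_0}\mathcal E_F$ is $\bigoplus_{a\in F}\mathcal E_a/I_a$. By Hermite interpolation, finitely many polynomials $P_l$ span this quotient. By Nakayama's lemma, they generate $\mathcal E_F$.

At each $a\in F$, the components of $h-q$ lie in $\mathfrak m_a^{2\mu}\subseteq I_a^2$. Each component is thus a sum of terms $(h_i-t_{0i})(h_j-t_{0j})f_{ij}$ with $f_{ij}\in\mathcal E_F$. Expanding the $f_{ij}$ in the generators gives

$$
h(u)-q(u)=\sum_lP_l(u)\,c_l(h(u))\qquad\text{for $u$ near $F$}. \tag{5}
$$

Here the $c_l$ are smooth $\mathbb R^m$-valued germs at $t_0$, with $c_l(t_0)=0$ and $Dc_l(t_0)=0$.

*Step 3: the corrector near $t_0$.* Define

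$$
G(u,t)=q(u)+\sum_lP_l(u)\,c_l(t).
$$

Choose a ball $V$ centred at $t_0$ such that $\sum_l\sup_K|P_l|\,\sup_V\|Dc_l\|\le\eta$. Choose a relatively open set $O\subseteq K$ containing $F$, on which (5) holds and $h(O)\subseteq V$. For $(u,t)\in O\times V$,

$$
|G(u,t)-h(u)|=\Bigl|\sum_lP_l(u)\{c_l(t)-c_l(h(u))\}\Bigr|\le\eta|t-h(u)|.
$$

On the compact set $K\setminus O$, the function $|h-t_0|$ is bounded away from zero, and $G(\cdot,t_0)=q$. By (4), the required inequality holds there at $t=t_0$ with a uniform margin. It therefore holds for all $t$ near $t_0$. ∎

It remains to make the order uniform over a ball. We place any sequence of exceptions on one smooth family, as in the special curve lemma of Kriegl and Michor (1997).

Suppose the theorem fails. Then for each $j$ there is a link $h_j$ with $\|h_j-h_0\|_{C^j}<2^{-j^2}$ that has no $\eta$-corrector of order $j$. Extend all these maps to $\mathbb R^d$ by one linear operator that is bounded in every $C^l$ norm (Seeley, 1964). Take a smooth $\chi$ supported in $(3/4,3/2)$ with $\chi(1)=1$, and set

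$$
H(u,z)=h_0(u)+\sum_{j\ge1}\chi(2^jz)\{h_j(u)-h_0(u)\}.
$$

For $j\ge l$, the $j$th term has $C^l$ norm at most $C_l2^{jl-j^2}$, so $H$ is smooth. Also $H(\cdot,0)=h_0$ and $H(\cdot,2^{-j})=h_j$.

Consider $\tilde h(u,z)=(H(u,z),z)$. Its ideal at $(a,0)$ is generated by $z$ and the components of $h_0-h_0(a)$, so $\tilde h$ is finite there. By the openness shown in S1, it is finite on $K=\mathbb B^d\times[0,z_0]$ for some $z_0>0$. Apply Lemma 1 to $\tilde h$, with $T=\mathbb B^m\times[0,z_0]$, to obtain $\tilde G$.

For large $j$, take the first $m$ components of $\tilde G((u,2^{-j}),(t,2^{-j}))$. Multiply them by a fixed cutoff in $t$ that equals $1$ on $\mathbb B^m$ and is supported in $2\mathbb B^m$. The result is an $\eta$-corrector for $h_j$ whose order is bounded independently of $j$. This is a contradiction. ∎

### S3 Proof of Theorem 2

**Lemma 2.** *Let $G$ be a corrector of order $k$, and let $\|B\|\le\Lambda$. There is an $\mathbb R^m$-valued function $a(\omega)$ such that*

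$$
G(B^{\mathsf T}x,t)=E_\omega\{a(\omega)\varphi_\omega(x,t)\}\quad\text{on }\mathbb B^p\times\mathbb R^m,\qquad E|a(\omega)|^2\le R^2:=C\Lambda^{2k},
$$

*where $C$ depends only on $d$, $m$ and $k$.*

*Proof.* Each monomial $u^\alpha$ is a fixed linear combination of powers $(c^{\mathsf T}u)^{|\alpha|}$ with $|c|=1$. Also $c^{\mathsf T}B^{\mathsf T}x=|Bc|\,b^{\mathsf T}\tilde x$ for a unit vector $b$, and $|Bc|\le\Lambda$. So it suffices to represent $(b^{\mathsf T}\tilde x)^l\rho(t)$, where $l\le k$ and $\rho$ is a component of some $\rho_\alpha$.

Let $\mathrm{He}_l$ be the monic Hermite polynomial for the standard normal law. Since $|\tilde x|=1$,

$$
E\{\mathrm{He}_l(b^{\mathsf T}w)e^{\mathrm iw^{\mathsf T}\tilde x}\}=e^{-1/2}(\mathrm i\,b^{\mathsf T}\tilde x)^l.
$$

Moreover, $E\{2e^{-\mathrm i\beta}\cos(z+\beta)\}=e^{\mathrm iz}$ for real $z$. Write $\rho(t)=\int\hat\rho(v)e^{\mathrm iv^{\mathsf T}t}\,dv$, and let $\pi_0$ be the density of $v$. Then

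$$
a(\omega)=\mathrm{Re}\bigl\{2e^{1/2}\,\mathrm i^{-l}\,\mathrm{He}_l(b^{\mathsf T}w)\,e^{-\mathrm i\beta}\,\hat\rho(v)/\pi_0(v)\bigr\}
$$

gives the representation. Its second moment is at most $4e\,l!\int|\hat\rho|^2/\pi_0$. Since $1/\pi_0(v)\le C(1+|v|^2)^m$, Plancherel's theorem bounds this by $C\|\rho\|_{C^m}^2$. ∎

*Proof of (a).* Let $G$ be a $\frac12$-corrector for $h$ from Theorem 1, and let $\mathcal L_j$ be the risk of $\hat s_j$. In block $j$, consider the matrix $A^*=W_j^{-1/2}(a(\omega_1),\dots,a(\omega_{W_j}))$. Its Frobenius norm satisfies $E\|A^*\|_F^2\le R^2$.

Given $X$ and the earlier blocks, $A^*\Phi(X)$ has mean $G(U,\hat s_{j-1}(X))$ and total variance at most $R^2/W_j$. By (2),

$$
E|A^*\Phi(X)-s(X)|^2\le\tfrac14\mathcal L_{j-1}+R^22^{-j/2}. \tag{6}
$$

We now use the standard argument for averaged gradient descent. Write $\gamma=\gamma_j$, $y_i=A_{i-1}\Phi(X_i)-s(X_i)$ and $y_i^*=A^*\Phi(X_i)-s(X_i)$. We have $|\Phi|\le1$, and $Z_i-s(X_i)$ is conditionally centred with second moment at most $1$. Hence

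$$
\begin{aligned}
E\|A_i-A^*\|_F^2-E\|A_{i-1}-A^*\|_F^2&\le-2\gamma E\langle y_i,y_i-y_i^*\rangle+\gamma^2(E|y_i|^2+1)\\
&\le-\gamma(1-\gamma)E|y_i|^2+\gamma E|y_i^*|^2+\gamma^2.
\end{aligned}
$$

Sum over $i\le2^j$ and apply Jensen's inequality. Since $\Pi$ does not increase the distance to $s$,

$$
(1-\gamma)\mathcal L_j\le E|A^*\Phi(X)-s(X)|^2+\frac{R^2}{\gamma2^j}+\gamma.
$$

Using (6) and $\gamma\le\frac12$, we obtain

$$
\mathcal L_j\le\tfrac12\mathcal L_{j-1}+(6R^2+1)2^{-j/2}.
$$

As $\mathcal L_0\le1$ and $2\sqrt2+1<4$, induction gives $\mathcal L_j\le4(6R^2+1)2^{-j/2}$. Finally $2^J>n/4$, so $\mathcal L\le8(6R^2+1)n^{-1/2}$.

*Proof of (b).* A finite link is not constant. So there are an interior point $u_0$ and a unit vector $v$ with $Dh_0(u_0)v\ne0$. Put $N=\lceil\sqrt n\rceil$, $a=(1+|u_0|^2)/2$ and $\Delta=c_0N^{-1/2}$, where $c_0>0$ is small.

Let $X=(\sqrt a,\sqrt{1-a}\,e_I)$, padded with zeros, where $e_I$ is a uniformly chosen coordinate vector of $\mathbb R^N$. For $\vartheta\in\{-1,1\}^N$, take

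$$
B_\vartheta^{\mathsf T}=\bigl(u_0/\sqrt a,\ \ \Delta\,v\vartheta^{\mathsf T}/\sqrt{1-a}\bigr),
$$

padded in the same way. Then $\|B_\vartheta\|_F\le1$ and $U=u_0+\Delta\vartheta_Iv$.

Let $Z$ have conditional mean $h_0(U)$ and take its values at the vertices of a simplex in $D$ whose interior contains $h_0(u_0)$. The vertex probabilities are Lipschitz in $U$ and bounded below. Changing one sign of $\vartheta$ therefore gives a Kullback–Leibler divergence of at most $Cn\Delta^2/N\le Cc_0^2$ for the whole sample. It moves $s$ by at least $c\Delta$ at a point of mass $1/N$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the lower bound $c\Delta^2$, which is of order $n^{-1/2}$.

*Proof of (c).* We use Theorem 11.3 of Györfi et al. (2002). For responses in $[-1,1]$, it states that truncated least squares over a linear space of dimension $Q$, based on $n'$ observations, has risk at most $CQ(1+\log n')/n'$ plus eight times the squared $L_2(P_X)$ approximation error.

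Take a $\frac16$-corrector for $h_0$, and let $k_0$ be its degree. Its coefficients are $C^\infty$. By Jackson's theorem, polynomials of degree $\lceil n^{\epsilon/(2m)}\rceil$ approximate them on $\mathbb B^m$ to within $C/n$. Apply the quoted result to each coordinate, conditionally on the earlier blocks, with $Q\le Cp^kn^{\epsilon/2}$. This gives

$$
\mathcal L_j\le\tfrac{16}{36}\mathcal L_{j-1}+Cp^kn^{-1+\epsilon/2}\log^2n.
$$

Iterating $\lceil\log_2n\rceil$ times proves the claim. ∎

### S4 Proof of Theorem 3

Call a polynomial curve $\Gamma(z)=\sum_{i=0}^\nu c_iz^i$ in $\mathbb R^d$ *admissible* if $\nu\ge1$ and $\sum_i|c_i|\le1$. Let $e$ be the first coordinate vector of $\mathbb R^m$.

**Lemma 3.** *Let $m<d$. For every ball $\mathcal H(h_0,r,\delta)$ there are an admissible curve $\Gamma$, a point $t_0$ and a number $c>0$ with $t_0+2c\mathbb B^m\subseteq D$, such that for every $N\ge1$ the ball contains a link $h_N$ with*

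$$
h_N(\Gamma(z))=t_0+cN^{-r}\cos(\pi Nz)\,e,\qquad 0\le z\le1.
$$

*Proof.* Take an interior point at which $Dh_0$ has maximal rank. The rank is constant nearby and is less than $d$. By the constant rank theorem, $h_0$ equals a constant $t_0$ on a regular smooth arc in the interior of $\mathbb B^d$. After permuting coordinates, part of this arc is a graph $\{(v,f(v)):v\in I\}$ over a compact interval $I$ with midpoint $v_0$.

Fix a smooth cutoff $\chi$ that is supported inside $I$ and equals $1$ near $v_0$. For a polynomial map $q$ close to $f$ in $C^r(I)$, put

$$
h_*(u)=h_0(u)-\chi(u_1)\{h_0(u_1,q(u_1))-t_0\}.
$$

As $q\to f$, the expression in braces tends to zero in $C^r(I)$. We may thus fix $q$ so that its graph is interior to $\mathbb B^d$ and $h_*\in\mathcal H(h_0,r,\delta/2)$. By construction, $h_*(v,q(v))=t_0$ for $v$ near $v_0$.

Let $\Gamma(z)=(v_0+bz,\ q(v_0+bz))$. For small $b>0$ we have $h_*\circ\Gamma=t_0$ on $[0,1]$. The curve is also admissible for small $b$, because $|c_0|<1$ and the other coefficients are $O(b)$. Finally, set

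$$
h_N(u)=h_*(u)+cN^{-r}\cos\{\pi N(u_1-v_0)/b\}\,e.
$$

The added term has $C^r$ norm $O(c)$ uniformly in $N$, so a small $c$ meets all the requirements. ∎

**The predictor distribution.** Given an admissible $\Gamma$, let $\xi$ be uniform on $\{0,1\}^N$ and set

$$
X=x(\xi)=\bigl(|c_i|^{1/2}N^{-i/2}\,\xi^{\otimes i}\bigr)_{i=0}^\nu\in\mathbb R^p,\qquad p=\sum_{i=0}^\nu N^i.
$$

Let $B_\theta^{\mathsf T}$ have blocks $|c_i|^{-1/2}N^{-i/2}c_i(\theta^{\otimes i})^{\mathsf T}$, taken to be zero when $c_i=0$. Then

$$
|X|\le1,\qquad\|B_\theta\|_F\le1,\qquad B_\theta^{\mathsf T}X=\Gamma(\theta^{\mathsf T}\xi/N). \tag{7}
$$

The distribution of $X$ does not depend on $\theta$.

Let $\mathcal O(N,M)$ be the set of links $h$ for which there are an admissible $\Gamma$ with $p\le M$, a point $t_0$, and a number $\epsilon\ge1/M$ with $t_0+2\epsilon\mathbb B^m\subseteq D$, such that

$$
|h(\Gamma(l/N))-t_0-(-1)^l\epsilon e|<\epsilon2^{-M},\qquad l=0,\dots,N. \tag{8}
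$$

This set is open. By Lemma 3, for every ball there is an integer $A$ such that the ball meets $\mathcal O(N,N^A)$ for all large $N$.

**Lemma 4.** *If $\mathcal H$ is tractable, there is $C'$ such that $\mathrm{size}(N)\le M^{C'}$ whenever $M\ge C'$ and $\mathcal H$ meets $\mathcal O(N,M)$.*

*Proof.* Take $h\in\mathcal H\cap\mathcal O(N,M)$. Convert each noisy parity example $(\xi,\zeta)$ into the pair $(x(\xi),Z')$, where $Z'=t_0+2\epsilon\zeta e$. Its conditional mean is $z_\xi=t_0+\epsilon\chi_\theta(\xi)e$.

For the analysis, let $Z$ equal $Z'$ with probability $1-2^{-M}$, and otherwise equal

$$
z_\xi+2^M\{h(B_\theta^{\mathsf T}X)-z_\xi\}.
$$

By (7) and (8), $Z\in D$ and $E(Z\mid\xi)=h(B_\theta^{\mathsf T}X)$. So the law of $(X,Z)$ belongs to $\mathcal P_p(h,1)$. Samples of size $n$ from $(X,Z)$ and from $(X,Z')$ differ by at most $n2^{-M}$ in total variation.

With $C$ as in Definition 3, take $n=\lceil(100CM^{C+2})^C\rceil$. The risk under $(X,Z)$ is then at most $\epsilon^2/100$. Predict $\chi_\theta(\xi)$ by the sign of $e^{\mathsf T}\{\hat s(x(\xi))-t_0\}$. A mistake forces $|\hat s-s|\ge\epsilon/2$, so it has probability at most $0.04$. On the converted examples, the error probability is at most $0.04+n2^{-M}$, which is below $0.1$ for large $M$.

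Each coordinate of $x(\xi)$ and of $Z'$ takes one of two fixed values, selected by a conjunction of input bits. The required digits of these values, and of $t_0$, can be built into the circuit. Its total size is polynomial in $M$. ∎

*Proof of (a).* If a ball were tractable, Lemma 4 would give $\mathrm{size}(N)\le N^{AC'}$ for all large $N$, contrary to Assumption 1. Next, put

$$
\mathcal O_j=\bigcup\{\mathcal O(N,M):\ M\ge j,\ \mathrm{size}(N)>M^j\}.
$$

This set is open. It meets every ball, because $\mathrm{size}(N)>N^{Aj}$ for large $N$. So $\bigcap_j\mathcal O_j$ is residual. If $h$ belongs to it and $\{h\}$ were tractable, any $j\ge C'$ would contradict Lemma 4.

*Proof of (b).* We use the Fourier argument of Kearns (1998) and Blum et al. (1994). Take $N=\lceil\log_2(2n^3+2)\rceil$, the link $h_N$ of Lemma 3, and $\epsilon=cN^{-r}$. The law of $(x(\xi),t_0+2\epsilon\zeta e)$ then lies in $\mathcal P_p(h_N,1)$ for each $\theta$. Let $P_0$ be the law obtained when $\zeta$ is an independent fair sign.

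For any query, the difference between its expectations under $\theta$ and under $P_0$ is the Fourier coefficient at $\theta$ of a fixed function bounded by $1$. By Parseval's identity, it exceeds $1/n$ in absolute value for at most $n^2$ values of $\theta$.

Fix the random seed of the estimator and answer all its queries according to $P_0$. These answers are valid for all but at most $n^3$ values of $\theta$. The regression functions are at mutual $L_2$ distance $\sqrt2\,\epsilon$, so the output is closer than $\epsilon/\sqrt2$ to at most one of them. For at least half of all $\theta$, the answers are therefore valid and the loss is at least $\epsilon^2/2$. Averaging over $\theta$ and the seed gives a worst-case risk of at least $\epsilon^2/4$.

*Proof of (c).* We use a Fourier representation as in Barron (1993). The links in the ball have $C^r$ extensions with a common compact support and uniformly bounded norms. Their Fourier transforms are thus bounded by $C(1+|v|)^{-r}$. So each component of $h(B^{\mathsf T}x)$ is an integral over $v$ of $\cos((Bv)^{\mathsf T}x)$ and $\sin((Bv)^{\mathsf T}x)$, with weights of that size.

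By the contraction inequality, these two families, indexed by $\|B\|\le1$, have Rademacher complexity at most $C(1+|v|)n^{-1/2}$. Since $r\ge d+2$, integration over $v$ bounds the complexity of each component class by $Cn^{-1/2}$. Symmetrization and contraction for the squared loss give the same bound for the risk of any estimator that minimizes the empirical loss to within $n^{-1/2}$. ∎

### S5 Proof of Theorem 4

*Step 1: the dense open set.* Call an interior point $a$ of $\mathbb B^d$ *simple* if $Dh(a)$ has rank $d$ and $h^{-1}(h(a))=\{a\}$. Equivalently,

$$
\ell_h(a):=\inf_{u\ne a}|h(u)-h(a)|/|u-a|>0.
$$

Suppose $a_i\to a$ and $\ell_h(a_i)\to0$. Passing to a convergent subsequence of near-minimizers produces either a second point in the fibre of $a$ or a null vector of $Dh(a)$. Hence the simple points form an open set, and $\ell_h$ is bounded away from zero on its compact subsets.

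Also, $|\ell_h-\ell_{h'}|$ is at most the Lipschitz constant of $h-h'$. So the following condition on $h$ is open: some compact set $K'$ of simple points has complement in $\mathbb B^d$ of volume less than $1/(2C_U)$.

To see that the condition is dense, consider $h(u)+Au$ with $A\in\mathbb R^{m\times d}$, and fix $a$. The matrices for which $Dh(a)+A$ has rank below $d$ form a null set. The pairs $(A,u)$ with $u\ne a$ and $h(u)-h(a)+A(u-a)=0$ lie in a manifold of dimension $md+d-m<md$, whose projection to the $A$ coordinate is also null. By Fubini's theorem, for almost every $A$, almost every $a$ is simple. We intersect this dense open set with the set of finite links. Under Assumption 2, $P(U\in K')\ge\frac12$.

*Step 2: a slice on which the link can be inverted.* Near each $a\in K'$, the map $h$ has a left inverse $\psi_a\in C_c^\infty(\mathbb R^m,\mathbb R^d)$. Since $a$ is alone in its fibre, compactness gives $\varrho_a>0$ such that

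$$
\psi_a(h(u))=u\qquad\text{whenever }u\in\mathbb B^d\text{ and }|h(u)-h(a)|\le4\varrho_a.
$$

Cover $h(K')$ by finitely many balls with centres $h(a)$ and radii $\varrho_a$, and let $\varrho_0$ be the smallest radius. For $\varrho\le\varrho_0$, some index $l^*$ has $P(U\in K',\ |s-t_{l^*}|\le\varrho)\ge1/(2L)$. The support of $w_{l^*}$ lies within $4\varrho_a$ of one of the chosen centres $h(a)$. With $\psi=\psi_a$,

$$
Ew_{l^*}(s)^2\ge1/(2L),\qquad w_{l^*}(s)\,U=(w_{l^*}\psi)(s). \tag{9}
$$

*Step 3: sampling errors.* Since $\lambda\le1$, the claim is trivial unless $\tau$ is small, and hence $n$ is large. The space $\mathcal K$ is the Sobolev space of order $(m+3)/2$, so it contains $C_c^\infty$. From $2-2\kappa(t,t')\le|t-t'|^2$ we get $|\phi(t)-\phi(t')|\le\|\phi\|_{\mathcal K}|t-t'|$.

We use the covariance bound of Rudi et al. (2013). Consider independent, identically distributed vectors in the unit ball of a separable Hilbert space, with second moment operator $\Sigma$ and empirical version $\hat\Sigma$. With probability at least $1-\delta$,

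$$
\Sigma\preceq2\hat\Sigma+Cn^{-1}\log(n/\delta)\,I,
$$

where $C$ is universal.

Apply this to $(w_l(s)X,\kappa(s,\cdot))/\sqrt2$ in $\mathbb R^p\oplus\mathcal K$, for each $l$. Together with the Markov and Chebyshev inequalities, it gives an event of probability at least $1-\delta$ on which the following hold for all $l$, all $\phi\in\mathcal K$ and all unit vectors $b$:

$$
E\{w_l(s)b^{\mathsf T}X-\phi(s)\}^2\le2E_n\{w_l(s)b^{\mathsf T}X-\phi(s)\}^2+C\tau(1+\|\phi\|_{\mathcal K}^2), \tag{10}
$$

$$
E_n|\hat s-s|^2\le C\tau,\qquad E_nw_l(s)^2\le C\,Ew_l(s)^2,\qquad E_nw_{l^*}(s)^2\ge1/(4L). \tag{11}
$$

On this event, replacing $s$ by $\hat s$ changes $w_l(s)b^{\mathsf T}X-\phi(s)$ by a term whose empirical mean square is at most $C\tau(1+\|\phi\|_{\mathcal K}^2)$.

*Step 4: a bound valid for every slice.* Let $b$ be a unit vector in the span of the $d$ bottom eigenvectors of $\Sigma_l$. Let $b_\perp=b-P_{\mathcal S}b$, and let $\phi$ attain the minimum in (3). Since $s$ is a function of $U$, Assumption 2 and Step 3 give

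$$
\lambda|b_\perp|^2\,Ew_l(s)^2\le E\{w_l(s)b^{\mathsf T}X-\phi(s)\}^2\le C(b^{\mathsf T}\Sigma_lb+\tau)\le C(\sigma_l+\tau).
$$

By (11), $E_nw_l(\hat s)^2\le C\{Ew_l(s)^2+\tau\}$. As $\lambda|b_\perp|^2\le1$, it follows that

$$
\lambda|b_\perp|^2\le C\,\frac{\sigma_l+\tau}{E_nw_l(\hat s)^2}. \tag{12}
$$

*Step 5: conclusion.* A unit vector $b\in\mathcal S$ has the form $Bc$ with $|c|\le1$. In (3), take $l=l^*$ and $\phi=w_{l^*}c^{\mathsf T}\psi$, whose norm is bounded. By (9) and Step 3, $b^{\mathsf T}\Sigma_{l^*}b\le C\tau$. The Courant–Fischer theorem gives $\sigma_{l^*}\le C\tau$. For small $\tau$, (11) also gives $E_nw_{l^*}(\hat s)^2\ge1/(16L)$.

The ratio in (12) is therefore at most $C\tau$ for $l^*$, and hence for the minimizer $\hat l$. The two subspaces have the same dimension, so $\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|$ is the maximum of $|b_\perp|$ over unit vectors $b\in\hat{\mathcal S}$. This proves the bound.

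For the last claim in (a), the central subspace is contained in $\mathcal S$. If it were smaller, $h(U)$ would almost surely be a function of fewer than $d$ linear combinations of $U$. Since $h$ is injective on $K'$, the law of $U$ restricted to $K'$ would then be carried by a set meeting each line in some fixed direction at most once. By Fubini's theorem, such a set is Lebesgue null. This contradicts $P(U\in K')\ge\frac12$.

*Proof of (b).* Choose affinely independent points $a_0,\dots,a_d$ with $|a_i|<\frac12$, and a link that equals $t_0+u-a_i$ near each $a_i$. By the inverse function theorem, every $C^1$-close link $h$ has smooth local inverses $\psi_0,\dots,\psi_d$ on a small closed ball $V$ centred at $t_0$, with $\psi_i$ close to $a_i$.

Let $Z$ be uniform on $V$. Let $I$ and $I'$ be uniform on $\{0,\dots,d\}$, with all three variables independent. Put

$$
X=(\psi_I(Z),\psi_{I'}(Z))\in\mathbb B^{2d}.
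$$

Applying $h$ to either half of $X$ gives $Z=E(Z\mid X)$. Each half has a bounded density. Given one half, the other is uniform on $d+1$ points that are affinely independent, uniformly over $V$. So (1) and Assumption 2 hold for both coordinate subspaces. ∎
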